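\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[utf8]{inputenc}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathscr{L}_{\mathrm L}}
\newcommand{\LD}{\mathscr{L}_{\mathrm D}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Almost Lumpable and Decomposable Reaction Coordinates:\\ Exact Markov Skeletons and Long-Time Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

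\begin{document}
\maketitle

\begin{abstract}
Bittracher, Mollenhauer, Koltai and Sch\"utte rate a reaction coordinate (RC) by a lumpability loss and a decomposability loss, both evaluated at one lag time. We determine what these losses imply for long times. Consider a stationary ergodic Markov chain with a transition density, and an RC whose one-step defect $\eps$, a quantity comparable to the sum of the two losses, is below $1/10$. We prove that a fraction at most $10\eps$ of the time steps can be deleted, by a randomized stationary rule, so that the remaining values of the RC form \emph{exactly} a Markov chain. No spectral gap, metastability or bound on the dimension is needed, and the order $\eps$ is optimal. It follows that $\eps$ equals, up to universal factors, the smallest error with which a Markov model on the RC can predict the time-averaged transition probabilities for all horizons at once. For reversible continuous-time processes, the same model is accurate at every multiple of the lag time, at the cost of a logarithmic factor. If the leading eigenfunctions are bounded, it also reproduces arbitrarily long relaxation times with a controlled relative error. These error bounds fail for the usual effective dynamics.
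\end{abstract}

\section{Introduction}

A reaction coordinate (RC) is useful if a simple model of its motion describes a large stochastic system over long times. Its quality, however, has to be judged from short times. Bittracher, Mollenhauer, Koltai and Sch\"utte~\cite{BMKS} proposed two criteria for this purpose. \emph{Lumpability} asks that the transition density at a lag time $\tau$ depend on the starting point essentially only through the RC. \emph{Decomposability} asks the same of the end point, relative to equilibrium. They call an RC optimal if it minimizes the resulting $L^1$ loss. Their stated motivation is that reduced models on such an RC should capture the long-term dynamics, but their estimates do not cover the iterates of a reduced model.

There is a real obstacle here. An error $\eps$ per step gives no information after $1/\eps$ steps, whereas the transitions of interest may be exponentially rarer. The standard reduced model, obtained by averaging the transition density over level sets, can indeed have an error of order one at long times however small the loss is (Section~\ref{sec:flicker}). We show that the criterion of~\cite{BMKS} is nevertheless the right one, provided that a different reduced model is used.

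Throughout, the sampled process is a stationary ergodic Markov chain with a transition density. The defect $\eps$ of the RC is within a factor two of the sum of the two losses. The reduced model is constructed for $\eps<1/10$, and prediction errors are averaged over an equilibrium starting point.

\paragraph{Exact removal of memory.}
Our main result, Theorem~\ref{thm:main}, states that the observed time series of the RC becomes exactly a Markov chain once a suitably chosen random fraction at most $10\eps$ of its frames is deleted. We call this chain the \emph{skeleton}. It is a subsequence of the true trajectory, so it follows that trajectory forever and only its clock is slightly wrong. The constant $10$ is the same for all systems and all RCs.

\paragraph{Long-time meaning of the loss.}
Compare the true transition probabilities with those of a Markov model on the RC, in total variation, after averaging over the first $n$ lags. Take the worst $n$ and the best model. The result lies between $\eps/2$ and $44\eps$ (Theorem~\ref{thm:variational}). Thus minimizing the one-lag loss is equivalent, up to a universal factor, to minimizing this prediction error over all time scales.

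\paragraph{Kinetics of rare events.}
For reversible systems, the skeleton reproduces the $j$-th relaxation time up to two lag times and a relative error $12M_j\eps$, where $M_j$ bounds the sum of the squared leading eigenfunctions (Theorem~\ref{thm:relax}). If the transfer operator is also positive semidefinite, as it is in continuous time, all correlation functions of observables bounded by one are reproduced at every lag with error $O(\eps\log(1/\eps))$ (Theorem~\ref{thm:fixed}). Reaction rates in the sense of transition path theory are preserved up to a small relative error whenever very short stays in the reactant and product sets are uncommon (Proposition~\ref{prop:tpt}). A rigorous link with that theory was asked for in~\cite[Section~7]{BMKS}.

\medskip
Section~\ref{sec:related} reviews earlier results. The skeleton is constructed in Section~\ref{sec:skeleton}. Sections~\ref{sec:variational} and~\ref{sec:kinetics} derive the consequences above, Section~\ref{sec:examples} tests the hypotheses on three examples, and Section~\ref{sec:outlook} lists what remains open. One longer proof is in the appendix.

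\section{Related work}\label{sec:related}

\paragraph{Loss functions for RCs.}
The criteria of~\cite{BMKS} grew out of the transition manifold approach~\cite{BKK}, which controls how well an RC parametrizes the dominant eigenfunctions. Zhang, Guo and Wu~\cite{ZGW} optimize these criteria by flow matching and bound the error of the reduced transfer operator at one lag. Zhang and Sch\"utte~\cite{ZS} show that the level set average, called the \emph{effective dynamics}, is the best one-step model in relative entropy, and they estimate its eigenvalues and transition rates. Our model is in general not the effective dynamics.

\paragraph{Errors of reduced models.}
Conditions under which a function of a Markov process is itself Markov are classical~\cite{KS,RP}. Under approximate versions of these conditions, the available bounds accumulate with time~\cite{MS}. Estimates for long times use further information, such as projection errors of eigenfunctions~\cite{SNS} or functional inequalities on the level sets~\cite{LeLe,HS}. Fornace and Lindsey~\cite{FL} obtain gap-free bounds for reversible chains compressed onto selected states. Their hypothesis concerns the inverse of the generator, and their lifting uses committor functions. Here the RC is prescribed, and the hypothesis involves only one step of the dynamics. Raising the lag time, the customary remedy for memory, sacrifices time resolution; see~\cite{AWZ} for a recent discussion. We keep the lag fixed.

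\paragraph{Discarding time and regeneration.}
The idea of ignoring a small part of a trajectory is not new. It underlies core set models~\cite{SNLSV} and the trace processes of Beltr\'an and Landim~\cite{BL}, where a Markov chain appears in a metastable limit. Aristoff, Johnson and Perez~\cite{AJP} obtain a Markov renewal process in the limit of long decorrelation times, assuming convergence to a quasi-stationary law in each macrostate. These are the closest precedents of Theorem~\ref{thm:main}. That theorem involves no limit and no metastability, and it allows continuous RCs.

Creating exact regeneration times by extra randomization goes back to Nummelin~\cite{Num} and Athreya and Ney~\cite{AN}. Lalley~\cite{Lal} did so for processes with decaying memory. Thinning a dependent sequence in order to weaken its dependence is also a step in~\cite{LSS}. The regeneration constructions rest on pointwise lower bounds for transition probabilities. An $L^1$ loss gives no such bounds, and we need nearly every step to regenerate. The new ingredient is a splitting with signed weights, together with an invariant cone which shows that all observable probabilities remain nonnegative.

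\section{Exact Markov skeletons of good RCs}\label{sec:skeleton}

\subsection{The dynamics and standing assumptions}

Let $(X_k)_{k\in\mathbb Z}$ be a stationary ergodic Markov chain on a standard Borel space $\X$, with marginal law $\mu$ and transition kernel
\[
P(x,dy)=q(x,y)\,\mu(dy).
\]
We call the indices $k$ \emph{frames}. The density $q$ integrates to one in each variable, and $q_k$ denotes the density of $P^k$. In the setting of~\cite{BMKS}, frame $k$ is the state at time $k\tau$, and $q(x,y)=p^\tau(x,y)/\pi(y)$ with $\pi$ the stationary density. The chain is \emph{reversible} if $q$ is symmetric. We assume this only where stated. Identities between densities are understood almost everywhere.

An RC is any measurable map $\xi$ from $\X$ to a standard Borel space $\cZ$, for instance $\mathbb R^r$ or a finite set. Put $Z_k=\xi(X_k)$. Let $\bmu$ be the law of $Z_0$, and $\mu_z$ the conditional law of $X_0$ on the level set $\Sigma_z=\xi^{-1}(z)$. The \emph{effective dynamics} is
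\[
\bar P(z,dz')=\bar q(z,z')\,\bmu(dz'),\qquad \bar q(z,z')=\iint q(x,y)\,\mu_z(dx)\,\mu_{z'}(dy).
\]
With $\iota f=f\circ\xi$ and $\iota^*f(z)=\int f\,d\mu_z$, we have $\bar P=\iota^*P\iota$.

For a signed measure, $\|\cdot\|$ is the total mass of its variation. For a kernel $R$ on $\X$ put $\|R\|_\K=\|\mu(dx)R(x,dy)\|$. This is the norm used in~\cite{BMKS}. If $R$ has a density with respect to $\mu$, it is the norm $\|\cdot\|_1$ of that density in $L^1(\mu\otimes\mu)$.

\begin{definition}[Losses and defect]
The lumpability loss, the decomposability loss and the \emph{defect} of $\xi$ are
\begin{gather*}
\LL(\xi)=\inf_g\|q(x,y)-g(\xi(x),y)\|_1,\qquad
\LD(\xi)=\inf_g\|q(x,y)-g(x,\xi(y))\|_1,\\
\eps=\eps(\xi)=\|q(x,y)-\bar q(\xi(x),\xi(y))\|_1 .
\end{gather*}
\end{definition}

The first two are the loss functions of~\cite[Section~4]{BMKS}, without the division by the volume of $\cZ$. They coincide for reversible chains.

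Let $\Pi_1$ and $\Pi_2$ average a function on $\X^2$ over the level set of its first and second argument, respectively. These are commuting contractions of $L^1(\mu\otimes\mu)$. Put $\Pi=\Pi_1\Pi_2$, so that $\eps=\|q-\Pi q\|_1$.

\begin{lemma}\label{lem:defect}
We have $\max(\LL,\LD)\le\eps\le2(\LL+\LD)$, and $\|q_k-\Pi q_k\|_1\le4\eps$ for all $k\ge1$.
\end{lemma}

\begin{proof}
The function $\Pi q$ is admissible in both infima, which gives the first inequality. Composing $q(x,y)-g(\xi(x),y)$ on the right with $P^{k-1}$ does not increase its norm. Hence $q_k$ has distance at most $\LL$ from the range of $\Pi_1$, and $\|q_k-\Pi_1q_k\|_1\le2\LL$. Composing on the left gives $\|q_k-\Pi_2q_k\|_1\le2\LD$. Therefore $\|q_k-\Pi q_k\|_1\le2(\LL+\LD)\le4\eps$.
\end{proof}

\subsection{Removal of memory}

\begin{definition}[Marking]
A \emph{marking} is a sequence of random variables $I_k\in\{0,1\}$, defined on an extension of the probability space, such that $(X_k,I_k)_{k\in\mathbb Z}$ is stationary and $m:=\PP(I_0=0)<1$. Frames with $I_k=1$ are \emph{retained} and the others are \emph{deleted}.
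\end{definition}

Let $\PP^0=\PP(\,\cdot\mid I_0=1)$. By Poincar\'e recurrence, the retained frames can $\PP^0$-almost surely be listed as $\dots<S_{-1}<S_0=0<S_1<\cdots$. The \emph{retained sequence}
\[
Y_j=Z_{S_j}
\]
is stationary under $\PP^0$, because a first return map preserves the conditioned measure.

\begin{theorem}\label{thm:main}
If $\eps<1/10$, there is a marking with the following properties.
\begin{enumerate}
\item[(i)] $m\le10\eps$, and the long-run fraction of deleted frames is almost surely $m$.
\item[(ii)] Under $\PP^0$, the conditional law of $(Y_{j+1},S_{j+1}-S_j)$ given $(Y_i,S_i)_{0\le i\le j}$ depends only on $Y_j$, in the same way for all $j\ge0$. The retained sequence is a stationary ergodic Markov chain on $\cZ$.
\item[(iii)] If $(X_k)$ is reversible, then $(Y_0,Y_1,S_1)$ and $(Y_1,Y_0,S_1)$ have the same law. In particular, $(Y_j)$ is reversible.
\end{enumerate}
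\end{theorem}

We call $(Y_j)$ the \emph{skeleton} and write $Q$ for its transition kernel. The measure $\nu(dz)=\PP(I_0=1,\,Z_0\in dz)$ is invariant for $Q$. It satisfies $\nu\le\bmu$ and $\|\bmu-\nu\|=m$. On a $\nu$-null set, $Q$ may be chosen arbitrarily.

\begin{remark}
Property (ii) says that $(Y_j,S_j)$ is a Markov renewal process. If each deleted frame is filled with the last retained value, one obtains a semi-Markov process on the original clock. It differs from $(Z_k)$ in a fraction at most $10\eps$ of the frames.
\end{remark}

\subsection{Construction of the marking}

At a retained frame we would like to replace the microstate by the value of the RC. This requires transition weights between microstates and values of the RC. For $x\in\Sigma_z$ and $y\in\Sigma_{z'}$, write $\bar q=\bar q(z,z')$ and set
\begin{gather*}
e(x,y)=(\bar q-q(x,y))_+,\qquad d=d(z,z')=\iint e\,d\mu_z\,d\mu_{z'},\\
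e_1(x,z')=\int e(x,y)\,\mu_{z'}(dy),\qquad e_2(z,y)=\int e(x,y)\,\mu_z(dx).
\end{gather*}
Since $q-\Pi q$ has mean zero, the integral of $d$ against $\bmu\otimes\bmu$ is $\eps/2$. The weights are
\begin{equation}\label{eq:abc}
\begin{aligned}
a(x,z')&=\big(\bar q-8d-2e_1(x,z')\big)_+,\\
b(z,y)&=\big(\bar q-8d-2e_2(z,y)\big)_+,\\
c(z,z')&=(\bar q-12d)_+ .
\end{aligned}
\end{equation}
Let $\mathcal V_z$ be the set of functions $v$ on $\Sigma_z$ with $0\le v\le2$ and $\int v\,d\mu_z=1$. A function written in place of an argument means integration against it on the level set. For example, $q(v,y)=\int v(x)q(x,y)\,\mu_z(dx)$.

\begin{lemma}\label{lem:weights}
For $x\in\Sigma_z$, $y\in\Sigma_{z'}$, $v\in\mathcal V_z$ and $w\in\mathcal V_{z'}$,
\begin{gather}
q(x,w)\ge a(x,z'),\qquad q(v,y)\ge b(z,y),\label{eq:w1}\\
a(v,z')\ge c(z,z'),\qquad b(z,w)\ge c(z,z'),\label{eq:w2}\\
q(v,w)-a(v,z')-b(z,w)+c(z,z')\ge0.\label{eq:w3}
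\end{gather}
\end{lemma}

\begin{proof}
From $q\ge\bar q-e$ and $w\le2$ we get $q(x,w)\ge\bar q-2e_1(x,z')$. From $v\le2$ we get $a(v,z')\ge\bar q-8d-4d$. Both left-hand sides are nonnegative. This proves the first inequality in each of \eqref{eq:w1} and \eqref{eq:w2}, and the second ones follow by symmetry.

If $\bar q\le8d$, all three weights vanish and \eqref{eq:w3} is clear. Otherwise
\[
a(v,z')+b(z,w)-c(z,z')\le2(\bar q-8d)-(\bar q-12d)=\bar q-4d\le q(v,w).\qedhere
\]
\end{proof}

Consider the convex cone
\[
\mathcal C_z=\Big\{(h,s)\in L^1(\mu_z)\times\mathbb R:\ h\ge0,\ s\ge0,\ \int hv\,d\mu_z\ge s\ \text{ for all }v\in\mathcal V_z\Big\}.
\]
The next lemma is the central step. It shows that the contribution of a retained frame can be subtracted from the full dynamics without leaving the cone.

\begin{lemma}\label{lem:cone}
Let $(h,s)\in\mathcal C_z$. Then $\mathcal C_{z'}$ contains the pair $\big(s\,b(z,\cdot),\ s\,c(z,z')\big)$. If $q(h,\cdot)\in L^1(\mu_{z'})$, it also contains
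\[
(h',s')=\big(q(h,\cdot)-s\,b(z,\cdot),\ \ a(h,z')-s\,c(z,z')\big).
\]
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:w2}. For the second, we first show that
\begin{equation}\label{eq:split}
h=sv+h_0\quad\text{for some }v\in\mathcal V_z\text{ and }h_0\ge0 .
\end{equation}
We may assume $s>0$. Let $E=\{h<2s\}$ and $t=\int\min(h,2s)\,d\mu_z$. If $\mu_z(E)\le1/2$, then $t\ge s$. If $\mu_z(E)>1/2$, then $1_E/\mu_z(E)\in\mathcal V_z$, so $\int_Eh\,d\mu_z\ge s\mu_z(E)$, and again $t\ge s$. Hence $v=\min(h,2s)/t$ belongs to $\mathcal V_z$ and $sv\le h$. This proves \eqref{eq:split}.

Inserting \eqref{eq:split} gives
\begin{align*}
h'&=q(h_0,\cdot)+s\,[q(v,\cdot)-b(z,\cdot)],\\
s'&=a(h_0,z')+s\,[a(v,z')-c(z,z')].
\end{align*}
Both are nonnegative by \eqref{eq:w1} and \eqref{eq:w2}. For $w\in\mathcal V_{z'}$,
\[
\int h'w\,d\mu_{z'}-s'=[q(h_0,w)-a(h_0,z')]+s\,[q(v,w)-b(z,w)-a(v,z')+c(z,z')].
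\]
The two brackets are nonnegative by \eqref{eq:w1} and \eqref{eq:w3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a signed model.} On the disjoint union $\X\sqcup\cZ$, define
\[
K(x,y)=q(x,y),\quad K(x,z')=a(x,z'),\quad K(z,y)=b(z,y),\quad K(z,z')=c(z,z').
\]
Put $\ell(u)=\int K(x,u)\,\mu(dx)$ and $r(u)=\int K(u,y)\,\mu(dy)$. Both functions equal one on $\X$. Call their restrictions to $\cZ$ $\alpha$ and $\beta$, respectively. Taking $v=w=1$ in \eqref{eq:w1} and \eqref{eq:w2} shows that each of $a,b,c$ has integral at most one in each variable, with respect to $\mu$ or $\bmu$. In particular $0\le\alpha,\beta\le1$.

For $z\in\cZ$, introduce the signed measures
\[
\sigma_{z,1}=\delta_z,\qquad\sigma_{z,0}=\mu_z-\delta_z
\]
on $\X\sqcup\cZ$. For $\omega_k=(z_k,i_k)\in\cZ\times\{0,1\}$, define
\begin{equation}\label{eq:rho}
\rho(\omega_0,\dots,\omega_n)=\int\ell(u_0)\prod_{k=0}^{n-1}K(u_k,u_{k+1})\;r(u_n)\prod_{k=0}^n\sigma_{z_k,i_k}(du_k).
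\end{equation}
Expanding the signed measures gives finitely many terms. By the bounds just noted, each is a nonnegative function, up to sign, with integral at most one against $\bmu^{\otimes(n+1)}$. So \eqref{eq:rho}, and likewise the partial integrals used below, converge absolutely for almost every $(z_0,\dots,z_n)$.

\emph{Step 2: positivity.} Integrate \eqref{eq:rho} from the left. That is, put $f_0=\ell$ and
\[
f_{k+1}(u')=\int f_k(u)K(u,u')\,\sigma_{z_k,i_k}(du).
\]
Let $h_k$ be the restriction of $f_k$ to $\Sigma_{z_k}$, and let $s_k=f_k(z_k)$. The pair $(h_0,s_0)=(1,\alpha(z_0))$ lies in $\mathcal C_{z_0}$. The passage from $k$ to $k+1$ is the first map of Lemma~\ref{lem:cone} if $i_k=1$, and the second if $i_k=0$. Hence $(h_n,s_n)\in\mathcal C_{z_n}$. Finally, $\rho$ equals $s_n\beta(z_n)$ if $i_n=1$, and $\int h_n\,d\mu_{z_n}-s_n\beta(z_n)$ if $i_n=0$. Both are nonnegative, since $1\in\mathcal V_{z_n}$ and $\beta\le1$.

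\emph{Step 3: consistency.} We have $\sigma_{z,0}+\sigma_{z,1}=\mu_z$. Summing over $i_k$ and integrating over $z_k$ therefore replaces $\sigma_{z_k,i_k}$ by $\mu$. By the definitions of $\ell$ and $r$, doing this at either end of \eqref{eq:rho} gives $\rho$ of the shortened sequence. Summing over all the $i_k$ gives the density of $(Z_0,\dots,Z_n)$.

By Kolmogorov's theorem, the functions $\rho$ are the finite-dimensional densities of a stationary process $(Z_k,I_k)$ whose first component has the law of the observed process. Draw $(I_k)$ from its conditional law given $(Z_k)$, conditionally independently of $(X_k)$. Then $(X_k,I_k)$ is stationary.

\emph{Step 4: few frames are deleted.} Since $\rho((z,1))=\alpha(z)\beta(z)$, we have $\nu=\alpha\beta\,\bmu$. By \eqref{eq:abc}, $\int a(x,z')\,\mu_z(dx)\ge\bar q-10d$, and similarly for $b$. Thus
\begin{equation}\label{eq:alpha}
\int(1-\alpha)\,d\bmu\le5\eps,\qquad\int(1-\beta)\,d\bmu\le5\eps .
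\end{equation}
As $1-\alpha\beta\le(1-\alpha)+(1-\beta)$, it follows that $m\le10\eps<1$.

\emph{Step 5: the Markov property.} If $i_k=1$, then $\sigma_{z_k,i_k}$ is a point mass and \eqref{eq:rho} factorizes:
\[
\rho(\omega_0,\dots,\omega_n)\,\rho(\omega_k)=\rho(\omega_0,\dots,\omega_k)\,\rho(\omega_k,\dots,\omega_n).
\]
So on $\{I_k=1\}$, the conditional law of $(Z_{k+l},I_{k+l})_{l\ge0}$ given $(Z_l,I_l)_{l\le k}$ is $\PP^0(\,\cdot\mid Z_0=z)$, evaluated at $z=Z_k$. Applying this on each event $\{S_j=k\}$ proves the Markov property in (ii).

\emph{Step 6: ergodicity.} Define
\[
\mathsf Af(x)=\int a(x,z)f(z)\,\bmu(dz),\quad
\mathsf Bf(y)=\int b(z,y)f(z)\,\bmu(dz),\quad
\mathsf Cf(z)=\int c(z,z')f(z')\,\bmu(dz').
\]
These are contractions between the respective $L^2$ spaces, by the Schur test. Summing out the intermediate frames in \eqref{eq:rho} gives
\begin{equation}\label{eq:twopoint}
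\EE\big[I_0f(Z_0)\,I_nf(Z_n)\big]=
\begin{cases}
\langle\alpha f,\mathsf C(\beta f)\rangle_{\bmu},&n=1,\\
\langle\mathsf B(\alpha f),P^{n-2}\mathsf A(\beta f)\rangle_\mu,&n\ge2 .
\end{cases}
\end{equation}
For bounded $f$, let $H$ be the almost sure limit of the time averages of $I_nf(Z_n)$. By the ergodic theorem, the Ces\`aro limit of the left-hand side is $\EE[H^2]$. Since $P$ is ergodic, that of the right-hand side is $(\int f\,d\nu)^2=(\EE H)^2$. Hence $H$ is constant.

The case $f=1$ completes (i). For general $f$, it follows that the time averages of $f(Y_j)$ converge to a constant. A stationary Markov chain with this property is ergodic, which completes (ii).

\emph{Step 7: reversibility.} If $q$ is symmetric, then $K$ is symmetric and $\ell=r$. So $(Z_{-k},I_{-k})$ has the law of $(Z_k,I_k)$. Under $\PP^0$, the triple $(Y_0,Y_1,S_1)$ therefore has the law of $(Y_0,Y_{-1},-S_{-1})$. By invariance under the return map, this is the law of $(Y_1,Y_0,S_1)$.
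\end{proof}

\section{A variational principle for long-time prediction}\label{sec:variational}

A \emph{reduced model} is a Markov kernel $R$ on $\cZ$. It predicts the full system by evaluating the RC, taking $k$ steps, and equilibrating on the level set reached:
\[
R^{[k]}(x,dy)=\int R^k(\xi(x),dz)\,\mu_z(dy).
\]

\begin{definition}[Prediction error over all horizons]
\[
\Err(\xi,R)=\sup_{n\ge1}\Big\|\frac1n\sum_{k=1}^n\big(P^k-R^{[k]}\big)\Big\|_\K,\qquad\Err(\xi)=\inf_R\Err(\xi,R).
\]
\end{definition}

Every nonincreasing probability distribution on $\{1,2,\dots\}$ is a mixture of uniform distributions on sets $\{1,\dots,n\}$. So $\Err(\xi,R)$ also bounds the error at a geometrically distributed time of any mean.

\begin{theorem}\label{thm:variational}
For every RC,
\[
\tfrac12\,\eps(\xi)\le\Err(\xi)\le44\,\eps(\xi).
\]
If $\eps<1/10$, the skeleton satisfies $\Err(\xi,Q)\le44\eps$.
\end{theorem}

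Let $\Gamma_k$ be the law of $(Z_0,Z_k)$. For a marking, let $\hat\Gamma_k=\PP(I_0=1,\,(Y_0,Y_k)\in\cdot\,)$. For the skeleton, $\hat\Gamma_k=\nu(dz)Q^k(z,dz')$.

\begin{lemma}\label{lem:cesaro}
For every marking and every $n\ge1$, we have $\big\|\sum_{k=1}^n(\Gamma_k-\hat\Gamma_k)\big\|\le3mn$.
\end{lemma}

\begin{proof}
Integrating a function $|F|\le1$ against this measure gives the expectation of
\[
\sum_{k=1}^nF(Z_0,Z_k)-I_0\sum_{j=1}^nF(Z_0,Z_{S_j}).
\]
If $I_0=0$, this is at most $n$ in modulus. If $I_0=1$, the symmetric difference of $\{1,\dots,n\}$ and $\{S_1,\dots,S_n\}$ has $2\sum_{k=1}^n(1-I_k)$ elements. The expectation is thus at most $mn+2mn$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variational}]
For a signed measure $\Gamma$ on $\cZ^2$, let $\Gamma^\uparrow=\int\mu_z\otimes\mu_{z'}\,\Gamma(dz,dz')$. Projecting a measure to $\cZ^2$ and lifting it back is a contraction. It maps $\mu(dx)P(x,dy)$ to $\mu(dx)\bar P^{[1]}(x,dy)$, and it fixes $\mu(dx)R^{[1]}(x,dy)$. Hence
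\[
\eps=\|P-\bar P^{[1]}\|_\K\le2\|P-R^{[1]}\|_\K\le2\Err(\xi,R).
\]

Since $\Err\le2$, we may assume $\eps<1/10$ for the upper bound. The measure $\Gamma_k^\uparrow$ has density $\Pi q_k$, and $\mu(dx)Q^{[k]}(x,dy)$ is the lift of $\bmu(dz)Q^k(z,dz')$. Lemma~\ref{lem:defect} and $\|\bmu-\nu\|=m$ give
\begin{equation}\label{eq:lift}
\big\|\mu(dx)\big(P^k-Q^{[k]}\big)(x,dy)-(\Gamma_k-\hat\Gamma_k)^\uparrow\big\|\le4\eps+m\le14\eps .
\end{equation}
Averaging over $k$ and using Lemma~\ref{lem:cesaro}, we obtain $\Err(\xi,Q)\le14\eps+30\eps$.
\end{proof}

\begin{corollary}
Let the chain be reversible, and let $\xi$ minimize $\LL$ within some class of RCs. Then $\Err(\xi)\le352\,\Err(\vartheta)$ for every $\vartheta$ in that class.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:defect}, $\Err(\xi)\le176\,\LL(\xi)\le176\,\LL(\vartheta)\le176\,\eps(\vartheta)\le352\,\Err(\vartheta)$.
\end{proof}

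\section{Kinetics of the skeleton}\label{sec:kinetics}

In this section $\eps<1/10$, and time is measured in frames.

\subsection{Relaxation times}

Let the chain be reversible, so that $\alpha=\beta$ and $\mathsf A=\mathsf B$. The map $Jf=\alpha f$ is unitary from $L^2(\nu)$ onto the space $\mathcal H$ of functions in $L^2(\bmu)$ that vanish where $\alpha=0$. For $0<s\le1$, put
\[
Q_sf(z)=\EE^0\big[s^{S_1}f(Y_1)\mid Y_0=z\big],\qquad W_s=JQ_sJ^{-1}.
\]
By Theorem~\ref{thm:main}(iii), $W_s$ is self-adjoint. Since $|Q_sf|\le sQ|f|$, its norm is at most $s$. As $s\uparrow1$, it converges strongly to $W_1$, which is unitarily equivalent to $Q$. Its resolvent is given exactly by that of the full system.

\begin{lemma}\label{lem:green}
For $0<s<1$ and $f\in\mathcal H$, the operator $G_s=(\Id-W_s)^{-1}$ satisfies
\begin{equation}\label{eq:green}
\langle f,G_sf\rangle=\|f\|^2+s\langle f,\mathsf Cf\rangle+s^2\big\langle\mathsf Af,(\Id-sP)^{-1}\mathsf Af\big\rangle .
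\end{equation}
\end{lemma}

\begin{proof}
Write $f=\alpha g$. By Theorem~\ref{thm:main}(ii), $Q_s^jg(z)=\EE^0[s^{S_j}g(Y_j)\mid Y_0=z]$. Summing over $j\ge0$ gives
\[
\langle f,G_sf\rangle=\sum_{n\ge0}s^n\,\EE[I_0g(Z_0)I_ng(Z_n)].
\]
Now insert \eqref{eq:twopoint}, which extends to $g\in L^2(\nu)$ by continuity.
\end{proof}

For a bounded self-adjoint operator $T$, consider the min--max values
\[
\Lambda_j(T)=\sup_{\dim V=j+1}\ \min_{f\in V,\ \|f\|=1}\langle f,Tf\rangle .
\]
The relaxation times of the system and of the skeleton are $t_j=1/(1-\Lambda_j(P))$ and $\hat t_j=1/(1-\Lambda_j(Q))$, with $\hat t_j=0$ if $\dim\mathcal H\le j$. For an eigenvalue $\lambda\in(0,1)$, the number $1/(1-\lambda)$ is within one frame of the implied time scale $-1/\log\lambda$.

\begin{theorem}\label{thm:relax}
Let the chain be reversible and let $j\ge1$. Suppose that the top of the spectrum of $P$ consists of eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_j\ge0$, counted with multiplicity, with orthonormal eigenfunctions $\varphi_i$. Then $\hat t_j\le t_j+2$. If $M_j=\|\sum_{i=0}^j\varphi_i^2\|_\infty$ is finite, then also
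\[
\hat t_j\ge(1-12M_j\eps)\,t_j-2 .
\]
\end{theorem}

The relative error does not depend on $t_j$. In a metastable system whose leading eigenfunctions are close to combinations of indicators of wells, $M_j$ reflects the equilibrium weights of the wells and not the heights of the barriers.

\begin{proof}
Every $(j+1)$-dimensional subspace of $\mathcal H$ contains a unit vector $f$ with $\mathsf Af$ orthogonal to $\varphi_0,\dots,\varphi_{j-1}$. For this vector, \eqref{eq:green} is at most $2+t_j$. So $\Lambda_j(G_s)\le t_j+2$, and $\Lambda_j(W_s)\le1-1/(t_j+2)$ by the spectral theorem. Letting $s\uparrow1$ on each finite-dimensional subspace proves the upper bound.

For the lower bound, let $\varphi$ be a unit vector in $\Phi=\operatorname{span}(\varphi_0,\dots,\varphi_j)$, so that $\|\varphi\|_\infty^2\le M_j$. Put $\psi=\iota^*P\varphi$. The function $P\varphi-\iota\psi$ is orthogonal to the range of $\iota$, and therefore
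\[
\|P\varphi\|^2-\|\psi\|^2=\big\langle P\varphi-\iota\psi,\ (P-\iota\bar P\iota^*)\varphi\big\rangle\le2M_j\eps .
\]
The operator $\iota^*P-\mathsf A^*$ has kernel $\int q(x,y)\,\mu_z(dy)-a(x,z)$. This kernel is nonnegative by \eqref{eq:w1}, and its total mass is at most $5\eps$ by \eqref{eq:alpha}. Hence
\begin{equation}\label{eq:gamma}
\|\mathsf A^*\varphi\|^2\ge\|\psi\|^2-2\langle\psi,\psi-\mathsf A^*\varphi\rangle\ge\lambda_j^2-12M_j\eps=:\gamma .
\end{equation}
Since $\lambda_j^2t_j\ge t_j-2$, it suffices to show that $\hat t_j\ge\gamma t_j$. We may assume $\gamma>0$.

Then $\mathsf A^*\Phi$ is a $(j+1)$-dimensional subspace of $\mathcal H$. A unit vector $v$ in it has the form $\mathsf A^*\varphi$ with $\varphi\in\Phi$ and $\|\varphi\|^2\le1/\gamma$. We use the Cauchy--Schwarz inequality, \eqref{eq:green} and $\Id+s\mathsf C\ge0$. For every $f\in\mathcal H$, they give
\[
\langle v,f\rangle^2\le\langle\varphi,(\Id-sP)\varphi\rangle\,\big\langle\mathsf Af,(\Id-sP)^{-1}\mathsf Af\big\rangle\le\frac{1-s\lambda_j}{\gamma s^2}\,\langle f,G_sf\rangle .
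\]
The choice $f=(\Id-W_s)v$ yields $\langle v,(\Id-W_s)v\rangle\le(1-s\lambda_j)/(\gamma s^2)$. Letting $s\uparrow1$, we find $1-\Lambda_j(Q)\le(1-\lambda_j)/\gamma$.
\end{proof}

\subsection{Prediction at fixed times}

The time average in Theorem~\ref{thm:variational} absorbs the small error in the clock of the skeleton. Under the following hypothesis it can be dropped. The hypothesis holds for every sampled reversible continuous-time process, since $P$ is then the square of a self-adjoint operator.

\begin{theorem}\label{thm:fixed}
Let the chain be reversible, let $P$ be positive semidefinite on $L^2(\mu)$, and let $0<\eps<1/10$. There is a universal constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] For all measurable $f,g:\X\to[-1,1]$,
\[
\sup_{k\ge1}\big|\big\langle f,(P^k-Q^{[k]})g\big\rangle_\mu\big|\le C\eps\log(1/\eps).
\]
\item[(b)] If $N=\iint\bar q^{\,2}\,d\bmu\,d\bmu$ is finite, then
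\[
\sup_{k\ge1}\big\|P^k-Q^{[k]}\big\|_\K\le C\eps\log(N/\eps).
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:fixed}. The number $N\ge1$ is the sum of the squared eigenvalues of $\bar P$. It measures the complexity of the reduced dynamics only, and it is at most the number of states if $\cZ$ is finite.

\subsection{Reaction rates}

Reversibility is not needed here. Let $A,B\subset\cZ$ be disjoint sets of positive $\bmu$-measure. If we list the frames in which $(Z_k)$ lies in $A\cup B$, we see alternating runs in $A$ and in $B$. Call these runs \emph{stays}. The length of a stay is the number of listed frames in it.

The reaction rate $k_{AB}>0$ of transition path theory~\cite{EV,ZS} is the long-run number of switches from $A$ to $B$ per frame. Thus $1/k_{AB}$ is the mean duration of a round trip. Let $F(\theta)$ be the long-run fraction of stays of length less than $\theta/k_{AB}$. Let $\hat k_{AB}$ be the reaction rate of the Markov chain $Q$.

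\begin{proposition}\label{prop:tpt}
For every $\theta>0$,
\[
1-2F(\theta)-\frac{10\eps}{\theta}\ \le\ \frac{(1-m)\,\hat k_{AB}}{k_{AB}}\ \le\ 1 .
\]
In particular, if $F(\theta)\le\kappa\theta$ for all $\theta$, the ratio is at least $1-9\sqrt{\kappa\eps}$, however small $k_{AB}$ is.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, $(1-m)\hat k_{AB}$ is the number of switches of the retained sequence per original frame. Deleting frames cannot increase the number of switches. It lowers this number by at most one for each stay that is deleted entirely. Stays shorter than $\theta/k_{AB}$ occur with frequency $2k_{AB}F(\theta)$. Entirely deleted stays of at least that length occur with frequency at most $mk_{AB}/\theta$. This proves the inequalities, and optimizing over $\theta$ gives the last claim.
\end{proof}

The committor of $Q$ also has an exact meaning. It is the probability that the true trajectory, started at a retained frame with value $z$, has a retained frame in $B$ before it has one in $A$.

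\section{Examples}\label{sec:examples}

\subsection{Two wells with a slightly misplaced boundary}\label{sec:flicker}

This example is a minimal form of the known bias of projected Markov models~\cite{NWPP}. Let $(U_k)$ be the symmetric Markov chain on $\{\pm1\}$ with $\EE[U_0U_k]=\lambda^k$, where $0<\lambda<1$. Independently, let $\eta_k$ be i.i.d.\ signs with $\PP(\eta_k=-1)=\delta\in(0,1/20]$. Put $X_k=(U_k,\eta_k)$, $Z_k=U_k\eta_k$ and $\varrho=1-2\delta$. Then $q=1+\lambda uu'$ and $\bar q=1+\lambda\varrho^2zz'$, so that
\[
\eps=\lambda(1-\varrho^4)\le8\delta .
\]

\paragraph{The effective dynamics fails.}
Its nontrivial eigenvalue is $\lambda\varrho^2$. Its relaxation time therefore stays below $1/(1-\varrho^2)$ as $\lambda\uparrow1$, while $t_1=1/(1-\lambda)$ diverges. Testing with the function $uu'$ shows that $\liminf_{\lambda\uparrow1}\Err(\xi,\bar P)\ge1$ for every $\delta$. By contrast, for $\delta<1/80$ the skeleton has error at most $44\eps$ for all $\lambda$, and Theorem~\ref{thm:relax} applies with $M_1=2$.

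\paragraph{The order $\eps$ in Theorem~\ref{thm:main} is optimal.}
Let $n=\lceil10/\delta\rceil$ and choose $\lambda$ with $\lambda^n\ge1/2$. Suppose that some marking with $m\le\delta/2$ has a Markov retained sequence. Then
\[
\EE^0[Y_0Y_k]=y^2+(1-y^2)\hat\lambda^k
\]
for some $\hat\lambda\in[-1,1]$, where $y=\EE^0Y_0$ satisfies $|y|\le m/(1-m)$.

Lemma~\ref{lem:cesaro} with one summand gives $\EE^0[Y_0Y_1]\le\varrho^2+4m\le1-\delta$. Hence $\hat\lambda\le1-\delta$. With $n$ summands, the same lemma gives
\[
0.405\le\frac1n\sum_{k=1}^n\varrho^2\lambda^k\le y^2+\frac1{n\delta}+3m<0.2,
\]
a contradiction. So every marking with a Markov retained sequence has $m>\delta/2\ge\eps/16$.

\subsection{Lumpability without decomposability}

For nonreversible chains, $\eps$ cannot be replaced by $\LL$ in Theorem~\ref{thm:main}. Let $n\ge3$. A state consists of a phase modulo $4n$ and one of $n$ colours. The phase increases by one at each step. On leaving an even phase the colour is kept. On leaving an odd phase it is replaced by a uniformly chosen \emph{different} colour. The chain is irreducible and its stationary law is uniform. The RC shows the phase, and it shows the colour at even phases only. Comparison with a uniformly chosen new colour gives $\LL\le1/n$.

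Consider any marking with a Markov retained sequence. Fix an odd phase $p$ and condition on frame $0$ having this phase. Let $\theta_p$ be the probability that one of the frames $-1,0,1$ is deleted. The mean of $\theta_p$ over odd $p$ is at most $4m$. Let $u_i$ be the probability that all three frames are retained and frame $-1$ has colour $i$. Define $v_i$ in the same way for frame $1$. Then $u_i,v_i\le1/n$ and $\sum_iu_i=\sum_iv_i=1-\theta_p$.

Call frame $0$ a \emph{coincidence} if it is retained and $Y_{-1},Y_1$ have phases $p-1,p+1$ and the same colour. Given $Y_0$, the variables $Y_{-1}$ and $Y_1$ are independent. So a coincidence has conditional probability at least
\[
\sum_iu_iv_i\ge\frac1n\sum_i\Big(u_i+v_i-\frac1n\Big)=\frac{1-2\theta_p}{n}.
\]
Coincidences thus have mean frequency at least $(1-8m)/(2n)$.

The true neighbours of an odd frame have different colours. Every coincidence therefore borders a gap of at least $4n$ deleted frames, and each gap borders two retained frames. It follows that $m\ge2n\cdot(1-8m)/(2n)$, that is, $m\ge1/9$ for every $n$. Reversing time gives the same conclusion with $\LD$ in place of $\LL$. Both criteria of~\cite{BMKS} are therefore needed.

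\subsection{A rotation}

Theorem~\ref{thm:fixed} has no analogue for general nonreversible chains. Let $n$ be an odd prime, let $X_{k+1}=X_k+1$ modulo $n$, and let $\xi$ merge two states. Then $\eps\le8/n$.

Let $R$ be any stochastic matrix on the $n-1$ values of $\xi$. The periods of its recurrent classes divide $(n-1)!$, so $R^{j(n-1)!}$ converges as $j\to\infty$. But $j(n-1)!$ takes every residue modulo $n$ infinitely often. For $f(x)=\cos(2\pi x/n)$, the correlation $\langle f,P^kf\rangle=\frac12\cos(2\pi k/n)$ therefore keeps returning, along these times, to $1/2$ and to a value at most $-1/4$. Hence
\[
\sup_k\big|\langle f,(P^k-R^{[k]})f\rangle\big|\ge3/8
\]
for every reduced model $R$.

\section{Discussion and outlook}\label{sec:outlook}

The losses of~\cite{BMKS} bound the fraction of time in which an RC carries memory. Outside that fraction, its motion is exactly Markovian. This explains why a criterion that sees one lag time can control events that are far rarer than the loss itself. It also shows that a poor long-time performance of the effective dynamics need not be the fault of the RC.

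Our results are not an algorithm. The weights \eqref{eq:abc} use the transition density, and the marks may depend on the whole observed trajectory. We do not know how to estimate $Q$ efficiently from simulation data. We also do not know whether the logarithms in Theorem~\ref{thm:fixed} are necessary, and we have not tried to optimize the numerical constants.

\appendix
\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We first show that the skeleton has no spectrum near $-1$. We then recover individual terms from the partial sums of Lemma~\ref{lem:cesaro} by interpolation.

\begin{lemma}\label{lem:bottom}
Under the assumptions of Theorem~\ref{thm:fixed}, the spectrum of $Q$ on $L^2(\nu)$ lies in $[-5/7,1]$.
\end{lemma}

\begin{proof}
Let $\bar a(z,z')=\int a(x,z')\,\mu_z(dx)$. By \eqref{eq:abc} and \eqref{eq:w2},
\[
c\le\bar a\le(\bar q-8d)_+\le c+\bar q/3 .
\]
The last inequality is checked separately for $12d\le\bar q$ and $12d>\bar q$. Hence $|c-\bar a+\bar q/6|\le\bar q/6$.

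A positive invertible operator $T$ satisfies $\langle\phi,T^{-1}\phi\rangle\ge2\langle\phi,\psi\rangle-\langle\psi,T\psi\rangle$. Apply this in \eqref{eq:green} with $T=\Id-sP$, $\phi=s\mathsf Af$ and $\psi=-\frac12\iota f$. We obtain
\[
\langle f,G_sf\rangle\ge\tfrac34\|f\|^2+s\iint\big(c-\bar a+\tfrac14\bar q\big)(z,z')\,f(z)f(z')\,\bmu(dz)\,\bmu(dz').
\]
Since $\bar P$ is positive semidefinite, we may replace $\frac14\bar q$ by $\frac16\bar q$. The double integral is then at most $\frac16\|f\|^2$ in modulus. So $G_s\ge\frac7{12}\Id$, which means $W_s\ge-\frac57\Id$. Let $s\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\zeta$ be a signed measure on $[-5/7,1]$ and put $D_k=\int\lambda^k\,\zeta(d\lambda)$. Suppose that $|D_1+\dots+D_n|\le\delta n$ for all $n\ge1$. If $L$ is a positive integer with $\|\zeta\|e^{-L}\le\delta$, then $|D_k|\le16L\delta$ for all $k\ge1$.
\end{lemma}

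\begin{proof}
Always $|D_k|\le2k\delta$, so let $k>8L$. For $\lambda\in[-5/7,0]$ and integers $k/2\le n<n'$,
\[
|\lambda^{n+1}+\dots+\lambda^{n'}|\le(5/7)^{4L}\le e^{-L}.
\]
The part of $\zeta$ on $[-5/7,0]$ thus contributes at most $\delta$ to each sum $D_{n+1}+\dots+D_{n'}$.

On $(0,1]$ write $\lambda=e^{-s}$, and put
\[
F(t)=\int_{(0,1]}\frac{1-e^{-st}}{e^s-1}\,\zeta(d\lambda),
\]
where the integrand equals $t$ at $s=0$. For a positive integer $t$, the integrand is $\lambda+\dots+\lambda^t$. For $t\ge k/2$,
\begin{equation}\label{eq:derivative}
|F^{(2L+1)}(t)|\le\|\zeta\|\sup_{s\ge0}s^{2L}e^{-st}\le\|\zeta\|\Big(\frac{4L}{ek}\Big)^{2L}.
\end{equation}

Let $h$ be the largest odd integer with $h\le k/(2L)$. Then $h\ge k/(4L)$. Define the odd function
\[
g(u)=F\Big(k-\frac12+\frac{uh}2\Big)-F\Big(k-\frac12-\frac{uh}2\Big),\qquad|u|\le2L-1 .
\]
Both arguments are at least $k/2$, so \eqref{eq:derivative} gives $|g^{(2L+1)}|\le h\|\zeta\|e^{-2L}\le h\delta$. At the points $u_j=2j-1$, $1\le j\le L$, the arguments are integers with sum $2k-1$. Hence $|g(u_j)|\le(2k-1)\delta+\delta=2k\delta$. Moreover, $|D_k-g(1/h)|\le\delta$.

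The polynomial of degree at most $2L$ that interpolates $g$ at $0,\pm u_1,\dots,\pm u_L$ is
\[
p(u)=\sum_{j=1}^Lg(u_j)\,\frac u{u_j}\prod_{i\le L,\ i\ne j}\frac{1-u^2/u_i^2}{1-u_j^2/u_i^2}.
\]
Differentiating $\cos(\pi u/2)=\prod_{i\ge1}(1-u^2/(2i-1)^2)$ at $u_j$ shows that the infinite product with its $j$-th factor omitted has modulus $\pi u_j/4$ there. Its factors with $i>L$ lie in $(0,1)$, so the product of the denominators above has at least this modulus. For $|u|\le1$, it follows that
\[
|p(u)|\le2k\delta\,|u|\sum_{j\ge1}\frac4{\pi(2j-1)^2}=\pi k\delta|u|.
\]
For the same $u$, the interpolation remainder satisfies
\[
|g(u)-p(u)|\le h\delta\,|u|\,\frac{\prod_{i\le L}u_i^2}{(2L+1)!}\le h\delta|u|.
\]
Taking $u=1/h$, we conclude that $|D_k|\le4\pi L\delta+2\delta\le16L\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For $\phi,\psi\in L^2(\bmu)$, the spectral theorem and Lemma~\ref{lem:bottom} give
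\begin{equation}\label{eq:spectral}
\int\phi\otimes\psi\,d(\Gamma_k-\hat\Gamma_k)=\langle\iota\phi,P^k\iota\psi\rangle_\mu-\langle\phi,Q^k\psi\rangle_\nu=\int\lambda^k\,\zeta_{\phi,\psi}(d\lambda),
\end{equation}
where $\zeta_{\phi,\psi}$ is supported in $[-5/7,1]$ and $\|\zeta_{\phi,\psi}\|\le2\|\phi\|_2\|\psi\|_2$.

(a) Take $\phi=\iota^*f$ and $\psi=\iota^*g$. By Lemma~\ref{lem:cesaro}, we can apply Lemma~\ref{lem:interp} with $\delta=30\eps$ and $L=\lceil\log(1/\eps)\rceil$. So \eqref{eq:spectral} is at most $480L\eps$ in modulus. Together with \eqref{eq:lift}, this proves (a).

(b) For a function $|H|\le1$ on $\cZ^2$, put
\[
\tilde H(z,z')=\iint\bar q(z,u)\,\bar q(z',u')\,H(u,u')\,\bmu(du)\,\bmu(du'),
\qquad D_k=\int\tilde H\,d(\Gamma_k-\hat\Gamma_k).
\]
Integrate \eqref{eq:spectral}, with $\phi=\bar q(\cdot,u)$ and $\psi=\bar q(\cdot,u')$, against $H$. This represents $D_k$ by a measure on $[-5/7,1]$ of norm at most
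\[
2\Big(\int\|\bar q(\cdot,u)\|_2\,\bmu(du)\Big)^2\le2N.
\]
Since $|\tilde H|\le1$, Lemmas~\ref{lem:cesaro} and~\ref{lem:interp} give $|D_k|\le480\eps\lceil\log(N/\eps)\rceil$ for all $k\ge1$.

It remains to undo the smoothing. Given $(X_1,X_{k+1})$, the states $X_0$ and $X_{k+2}$ are independent. By reversibility, their laws are $P(X_1,\cdot)$ and $P(X_{k+1},\cdot)$. Replacing $P$ by $\bar P^{[1]}$ in both laws gives
\[
\Big|\int H\,d\Gamma_{k+2}-\int\tilde H\,d\Gamma_k\Big|\le2\eps .
\]
The same argument for the reversible chain $Q$ gives
\[
\Big|\int H\,d\hat\Gamma_{k+2}-\int\tilde H\,d\hat\Gamma_k\Big|\le2\big\|\nu(dz)(Q-\bar P)(z,dz')\big\|\le2\big(\|\hat\Gamma_1-\Gamma_1\|+m\big)\le80\eps .
\]
Taking the supremum over $H$, we find $\|\Gamma_k-\hat\Gamma_k\|\le480\eps\lceil\log(N/\eps)\rceil+82\eps$ for $k\ge3$. For $k=1,2$, Lemma~\ref{lem:cesaro} gives the bound $90\eps$ directly. Now \eqref{eq:lift} proves (b).
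\end{proof}

\end{document}
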